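# A QUADRATIC QUERY LOWER BOUND FOR LINEAR MATROID PARITY

Claude

*Autonomous unpublished manuscript*

The augmenting path algorithm of Gabow and Stallmann for linear matroid parity computes with the entries of a matrix. This paper bounds what can be done with an oracle instead. For matroids of even rank $n\ge4$ on $m>n$ elements, linear over any given field with at least $mn$ elements, a deterministic algorithm needs $n(m-n)/4+1$ rank queries to decide whether a matching is maximum. (Matroid intersection can be solved with $O(m\sqrt n\log m)$ such queries.) Over infinite fields the bound is only halved if each query returns the entire dependence graph of a base, and both bounds are exact for sparse paving matroids. An example with 14 elements shows that the augmenting path theorem fails for nonlinear matroids.

## 1. Introduction

Consider a matroid of rank $n$ whose set $E$ of $m$ elements is divided into disjoint *pairs*. The two elements of a pair are *mates*. An independent union of pairs is a *matching*, and a matching that is a base is *perfect*. The *matroid parity problem* asks for a matching of maximum size. Graph matching and matroid intersection are special cases.

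For arbitrary matroids the problem takes exponentially many independence queries, as shown by Lovász [12] and by Jensen and Korte [10]. For matroids given by a matrix Lovász [12] solved it in polynomial time. Gabow and Stallmann [7] gave an augmenting path algorithm. Once the matrix is expressed in the current base, their search enlarges the matching or proves it maximum in time $O(mn)$. Hamada and Iwata [8] recently reduced the total deterministic time to $O(mn^2)$. Cheung, Lau and Leung [6] achieve $O(mn^{\omega-1})$ with randomization, where $\omega$ is the exponent of matrix multiplication. For graphic matroids Terao [15] achieves randomized time $o(mn)$, except on very sparse graphs.

The search of [7] explores the *dependence graph* of a base, which lists the single exchanges that give another base. For matroid intersection one such graph suffices to augment or to prove optimality. Gabow and Stallmann suggest that parity requires more. They enlarge the graph by $O(m)$ new elements, called transforms, which are computed from the matrix. We ask how much information about the matroid itself is needed to replace this computation.

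For the special cases far fewer than $mn$ queries are enough. Matroid intersection can be solved deterministically with $O(m\sqrt n\log m)$ rank queries [5], or with $O(mn^{5/6}\log m)$ independence queries [3]. In particular the size of the matrix is not a lower bound on the number of queries. Harvey [9] proved a linear lower bound for intersection. Blikstad, Mukhopadhyay, Nanongkai and Tu [4] raised it to $\Omega(m\log m)$ independence queries for deterministic algorithms. Their examples are gammoids, so the bound applies to linear matroid parity over large fields. We know of no better bound for that problem, and of no superlinear bound for rank queries.

This paper proves a quadratic bound. Let $m$ and $n$ be even, $4\le n<m$, and put

$$t=\frac{n(m-n)}4+1 .$$

Over any field with at least $mn$ elements, a deterministic algorithm needs $t$ rank queries to decide whether a given matching is maximum (Theorem 5.1). This is $\Omega(mn)$ for $m\ge2n$. So the subquadratic deterministic algorithms for intersection do not extend to linear parity, even for a single augmentation. If the field has at least $m^2n^2$ elements, a deterministic algorithm that examines whole dependence graphs needs $\lceil t/2\rceil$ of them.

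Over infinite fields these bounds also hold for randomized algorithms that never err, and they are exact for sparse paving matroids (Theorem 5.3). We also give a bound for approximate solutions (Theorem 5.2). Finally, for a nonlinear matroid the dependence graph may have no augmenting path although the matching is not maximum (Theorem 2.1).

The lower bounds concern queries, not the running time of algorithms that are given the exact matrix. They leave open the case of a fixed finite field. They also leave open randomized algorithms with bounded error, which do much better on our examples (Theorem 5.4).

Section 2 defines the queries and gives the nonlinear example. Section 3 presents an adversary, Section 4 proves it correct, and Section 5 derives the bounds. We end this section with notation.

We write $X+e$ and $X-e$ for adding and removing an element. For matroid terminology see [14]. A matroid is *$F$-linear* if it can be represented by vectors over the field $F$. A matroid of rank $n$ is *sparse paving* if every set of fewer than $n$ elements is independent and every set of more than $n$ elements has rank $n$.

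Put $p=m/2$ and $k=n/2$, so $t=k(p-k)+1$. Unless stated otherwise $2\le k<p$. The pairs are numbered $1,\ldots,p$, and $E(I)$ is the union of the pairs whose numbers are in $I$. If $|I|=k$ then $E(I)$ is a *candidate*. Thus the perfect matchings are the independent candidates.

## 2. Dependence graphs

This section specifies the oracles. It then shows that the augmenting path theorem of [7] depends on linearity.

**Definition 2.1.** The *dependence graph* of a base $B$ joins $a\notin B$ to $b\in B$ when $B+a-b$ is a base. A *rank query* names a set and receives its rank. An *independence query* learns only whether the set is independent. A *graph query* names a set of $n$ elements, learns whether it is a base, and if so receives its dependence graph.

All our upper bounds on the size of a matching come from the following easy case of Lovász's duality theorem [13].

**Lemma 2.1.** *In a linear matroid, suppose a subspace $A$ contains a nonzero vector from the span of each pair. Then a matching has at most $\dim A$ pairs.*

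**Proof.** The vectors belonging to the pairs of a matching are linearly independent. ∎

We recall how augmenting paths are defined in [7]. A matching $M$ is completed to a base $M^*$ by *singletons*, which are unpaired parallel copies of elements. An *augmenting path* is a simple path between two singletons that alternates between edges of the dependence graph of $M^*$ and steps from an element to its mate. It is also required that the symmetric difference of $M^*$ and the path be a base. In a linear matroid every nonmaximum matching has an augmenting path [7, Section 4].

**Theorem 2.1.** *For every $h\ge2$ there is a matroid with $2h+3$ pairs and a nonmaximum matching $M$ such that $M^*$ has no augmenting path, for any choice of singletons.*

**Proof.** Take a rational vector space with basis $\alpha_0,\ldots,\alpha_h,\beta_0,\ldots,\beta_{h+2}$, and let $A$ be the span of the $\alpha_j$. Write $[\alpha,\beta]$ for the pair $\{\alpha+\beta,\alpha-\beta\}$. Define

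$$
\begin{aligned}
P_j&=[\alpha_j,\ \beta_j] &&(0\le j\le h),\\
Q_0&=[\alpha_0+\cdots+\alpha_h,\ \beta_0+\beta_{h+2}],\\
Q_j&=[\alpha_j,\ \beta_0+\beta_j] &&(1\le j\le h),\\
Q_{h+1}&=[\alpha_0,\ \beta_0+\beta_{h+1}].
\end{aligned}
$$

These vectors have rank $2h+4$. The union $M$ of the $P_j$ is a matching with $h+1$ pairs. By Lemma 2.1 there is no larger matching.

Let $N$ be the union of the $Q_j$. The first components of these pairs satisfy just one linear relation, up to a factor, and it involves all of them. The second components are independent modulo $A$. Hence $N$ is a circuit of rank $2h+3$. Its span is the kernel of the functional that is $0$ on $A$, $1$ on $\beta_0$, and $-1$ on the other $\beta_j$. No element of $M$ is in this kernel, so $N$ is also a hyperplane.

Adding a circuit-hyperplane to the list of bases gives another matroid [14, Section 1.5]. Do this for $N$. In the new matroid $N$ is the only matching larger than $M$. So an augmenting path must contain all $2h+3$ pairs.

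Neither $M^*$ nor a set one exchange away from it is a copy of $N$. Hence $M^*$ is a base of the vector space, and its dependence graph can be read from the vectors. For $1\le j\le h$ the pair $Q_j$ is spanned by $P_0\cup P_j$. Each of $Q_0,Q_{h+1}$ adds one dimension to the span of $M$. So $M^*$ has two singletons $s,s'$, copied from $Q_0$ and $Q_{h+1}$ respectively. Moreover $Q_0$ is spanned by $M+s$, and $Q_{h+1}$ by $P_0+s'$.

It follows that an alternating path from $s$ to $s'$ begins $s,Q_0$ and ends $P_0,Q_{h+1},s'$. No edge joins $P_i\cup Q_i$ to $P_j\cup Q_j$ for $1\le i<j\le h$. So the rest of the path lies in one such set. The path therefore has at most five pairs, and $5<2h+3$. ∎

For $h=2$ the example has 14 elements and rank 8. From now on all input matroids are linear.

## 3. The adversary

This section describes the adversary, starting with the idea behind it. Figure 3.1 gives the full statement.

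The adversary answers every query according to the function

$$
\rho(X)=\begin{cases}n-1,&\text{if $X$ is a candidate},\\ \min(|X|,n),&\text{otherwise.}\end{cases}
$$

This is the rank function of a matroid $\mathbf L$ with no perfect matching, the one behind the exponential lower bounds of [10, 12]. In those proofs the adversary finishes by declaring one unexamined candidate to be a base. We cannot do that. Already for $k=2$ and $p=4$ the result is the Vámos matroid, which is not linear.

Instead we perturb a representation of $\mathbf L$, using two groups of parameters. The first group, $w$, controls the candidates: each candidate is dependent exactly when $w$ satisfies one homogeneous linear equation. These equations have rank at least $t$, so fewer than $t$ of them cannot imply all the others. The second group, $\gamma$, has no effect on the candidates. It is chosen afterwards, to give all other queried sets the right rank. The use of a rank to limit what a few conditions can imply is familiar from weak saturation and bootstrap percolation [2, 11].

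Fix a field $F$ and distinct scalars $x_1,\ldots,x_p\in F$. Put

$$u_i=(1,x_i,\ldots,x_i^{k-2})\in F^{k-1},\qquad v_i=(1,x_i,\ldots,x_i^{k})\in F^{k+1}.$$

**Definition 3.1.** Let $w=(w_1,\ldots,w_p)$ with $w_i\in F^{k+1}$. Let $\gamma$ assign a scalar $\gamma_e$ to each element, with different scalars for mates. Then $\mathbf M(w,\gamma)$ is the matroid in which an element $e$ of pair $i$ is represented by

$$(u_i,\ w_i+\gamma_ev_i)\in F^{k-1}\oplus F^{k+1}=F^n.$$

Identify a polynomial $g$ of degree at most $k$ with its coefficient vector in $F^{k+1}$. Thus $g\cdot v_i=g(x_i)$.

**Definition 3.2.** For a set $I$ of $k$ indices let $g_I(z)=\prod_{i\in I}(z-x_i)$. The *form of $I$* is

$$\ell_I(w)=\sum_{i\in I}\frac{g_I\cdot w_i}{g_I'(x_i)}.$$

The denominators $g_I'(x_i)=\prod_{j\in I-i}(x_i-x_j)$ are nonzero, and $\ell_I$ is linear in $w$.

**Definition 3.3.** Let $X\subseteq E$ be a set that is not a candidate. A *witness* for $X$ is a set $Y$ of $n$ elements, not a candidate, with $X\subseteq Y$ or $Y\subseteq X$.

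Witnesses exist. If $|X|=n$ take $X$ itself. Otherwise extend $X$ to $n-1$ elements, or reduce it to $n+1$ elements. There are then at least three ways to reach size $n$. At most one gives a candidate, since distinct candidates share at most $n-2$ elements. If a witness for $X$ is a base then $X$ has rank $\rho(X)$.

Let $M_0=E(\{1,\ldots,k-1\})$. This is the matching given to the algorithm.

> **procedure** Adversary
>
> 1. Answer each query according to $\rho$. Let $\mathcal X$ be the family of sets whose ranks have been used when the algorithm halts.
> 2. Choose $w$ so that $\ell_I(w)=0$ for every candidate $E(I)\in\mathcal X$, but $\ell_J(w)\ne0$ for some $J$.
> 3. Return $\mathbf N_0=\text{Realize}(0)$ and $\mathbf N_1=\text{Realize}(w)$.
>
> **procedure** Realize$(w)$
>
> 1. Choose a witness for $M_0$, and one for each set of $\mathcal X$ that is not a candidate.
> 2. Choose $\gamma$ so that all these witnesses are bases of $\mathbf M(w,\gamma)$.
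> 3. Return $\mathbf M(w,\gamma)$.

*Fig. 3.1. The adversary*

## 4. Correctness

This section shows that the choices in Figure 3.1 can be made, and that both matroids agree with the answers given. Lemmas 4.1 and 4.2 treat the candidates. Lemma 4.3 treats the witnesses.

**Lemma 4.1.** *In $\mathbf M(w,\gamma)$ a candidate $E(I)$ has rank $n-1$ if $\ell_I(w)=0$, and rank $n$ otherwise.*

**Proof.** Mates have different scalars, so pair $i$ spans the same plane as $(u_i,w_i)$ and $(0,v_i)$. A linear relation among these vectors, for $i\in I$, consists of scalars $\lambda_i,\mu_i$ with

$$\sum_{i\in I}\lambda_iu_i=0,\qquad \sum_{i\in I}\lambda_iw_i=-\sum_{i\in I}\mu_iv_i. \tag{1}$$

The $k$ vectors $u_i$ have rank $k-1$. Also $\sum_{i\in I}x_i^h/g_I'(x_i)=0$ for $0\le h\le k-2$, since this sum is the coefficient of $z^{k-1}$ in the Lagrange interpolation of $z^h$. So the solutions of the first equation are $\lambda_i=c/g_I'(x_i)$ with $c\in F$.

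The $k$ vectors $v_i$ are independent, and they span the hyperplane $\{y:g_I\cdot y=0\}$ of $F^{k+1}$. So for given $c$ the second equation is solvable exactly when $c\,\ell_I(w)=0$, and then its solution is unique. Hence the solution space of (1) has dimension one if $\ell_I(w)=0$, and dimension zero otherwise. ∎

**Lemma 4.2.** *There are $t$ linearly independent forms $\ell_I$.*

**Proof.** Let $I_0=\{1,\ldots,k\}$, and let $I_{ij}=I_0-i+j$ for $1\le i\le k<j\le p$. These are $t$ sets. Suppose

$$c_0\ell_{I_0}+\sum_{i,j}c_{ij}\ell_{I_{ij}}=0.$$

Fix $j>k$. Among these forms, $w_j$ occurs only in those of $I_{1j},\ldots,I_{kj}$. Its coefficient gives the polynomial identity

$$\sum_{i=1}^k\frac{c_{ij}}{g_{I_{ij}}'(x_j)}\;g_{I_{ij}}(z)=0.$$

For $h\le k$ we have $g_{I_{ij}}(x_h)\ne0$ if and only if $i=h$. Substituting $z=x_h$ gives $c_{hj}=0$. Thus all $c_{ij}$ vanish. Since $\ell_{I_0}$ is not the zero form, $c_0=0$ too. ∎

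**Lemma 4.3.** *Let $Y$ be a set of $n$ elements that is not a candidate. For every fixed $w$, the determinant of the vectors of $Y$ is a nonzero polynomial in the $\gamma_e$, of degree at most one in each.*

**Proof.** The column of an element $e$ in pair $i$ is $(u_i,w_i)+\gamma_e(0,v_i)$. This gives the bound on the degree.

Let $Y$ contain $a$ whole pairs, so $a\le k-1$. Its other $2(k-a)$ elements have no mate in $Y$. Form a set $U$ from one element of each whole pair and $k-1-a$ of these other elements. Let $Z=Y-U$. Then $|U|=k-1$, $|Z|=k+1$, and neither set contains a pair.

The coefficient of $\prod_{e\in Z}\gamma_e$ is the determinant with columns $(u_i,w_i)$ for $U$ and $(0,v_i)$ for $Z$. This matrix is block triangular. Its diagonal blocks are Vandermonde matrices of orders $k-1$ and $k+1$, each with distinct nodes. So the coefficient is nonzero, whatever $w$ is. ∎

**Theorem 4.1.** *Let $\mathcal X$ be a family of subsets of $E$ that includes fewer than $t$ candidates. Let $F$ have at least $\max(p,|\mathcal X|+3)$ elements. Then there are $F$-linear matroids $\mathbf N_0,\mathbf N_1$ of rank $n$ on $E$ such that*

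(i) *in both, $M_0$ is a matching and every $X\in\mathcal X$ has rank $\rho(X)$;*

(ii) *$M_0$ is maximum in $\mathbf N_0$, and $\mathbf N_1$ has a perfect matching.*

*If $F$ is infinite, both matroids can be taken sparse paving, with $\mathbf N_0=\mathbf L$.*

**Proof.** By Lemma 4.2 some form $\ell_J$ is not a linear combination of the forms of the candidates in $\mathcal X$. So the vector $w$ of Figure 3.1 exists.

Consider either call to Realize. There are at most $|\mathcal X|+1$ witnesses. Take the product of their determinants and of the differences $\gamma_e-\gamma_f$, one for each pair $\{e,f\}$. By Lemma 4.3 this is a nonzero polynomial, of degree at most $|\mathcal X|+2<|F|$ in each variable. Such a polynomial is nonzero at some point with coordinates in $F$ [1, Lemma 2.1]. This point is the required $\gamma$.

The witnesses show that both matroids have rank $n$ and that $M_0$ is independent. They also give the correct rank to each set of $\mathcal X$ that is not a candidate. Lemma 4.1 gives the correct rank to the candidates in $\mathcal X$. This proves (i). The same lemma shows that every candidate is dependent in $\mathbf N_0$, while $E(J)$ is a base of $\mathbf N_1$. This proves (ii).

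If $F$ is infinite, first add to $\mathcal X$ every set that is not a candidate. Then both matroids are sparse paving, and $\mathbf N_0$ has rank function $\rho$. ∎

## 5. Query complexity

This section derives the lower bounds and shows that they are exact for sparse paving matroids. The *optimality problem* is to decide whether a given matching of $k-1$ pairs is maximum. The algorithm knows $m$, $n$, the pairs and the field $F$. It must be correct on $F$-linear matroids, and its computation is not charged.

**Theorem 5.1.** *Let $m,n$ be even, $4\le n<m$, and $t=n(m-n)/4+1$.*

(i) *If $|F|\ge mn$, a deterministic algorithm for the optimality problem needs $t$ rank queries in the worst case. If a perfect matching is promised to exist, finding one needs $t-1$ rank queries.*

(ii) *If $|F|\ge m^2n^2$, a deterministic algorithm for the optimality problem needs $\lceil t/2\rceil$ graph queries.*

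(iii) *If $F$ is infinite, (i) and (ii) hold even when the input is promised to be sparse paving. The bounds for the optimality problem then also hold for every halting run on $\mathbf L$ of a randomized algorithm that never errs.*

**Proof.** (i) Give the algorithm $M_0$ and answer according to $\rho$. Suppose it always stops after fewer than $t$ queries. Then $|\mathcal X|+3\le t+2\le mn$, so Theorem 4.1 applies. The algorithm runs identically on $\mathbf N_0$ and $\mathbf N_1$, and is wrong on one of them.

For the second assertion, suppose the algorithm outputs a candidate after at most $t-2$ queries. Add this candidate to $\mathcal X$. Then $\mathbf N_1$ satisfies the promise, but the output is dependent in $\mathbf N_1$.

(ii) A graph query for a candidate is answered "not a base", which uses one rank. For any other set $B$ the answer is determined by the ranks of $B$ and of the $n(m-n)$ sets $B+a-b$.

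Suppose $B+a-b$ is a candidate. Then exactly two elements of $B$ have no mate in $B$. One is $b$, and the other is the mate of $a$. So each query contributes at most two candidates to $\mathcal X$, and at most $mn$ sets in all. After fewer than $\lceil t/2\rceil$ queries, $\mathcal X$ has fewer than $t$ candidates and at most $m^2n^2/8$ members. Apply Theorem 4.1 as before.

(iii) Use the last assertion of Theorem 4.1. A run on $\mathbf L$ with too few queries occurs with the same probability on the corresponding $\mathbf N_1$, where its answer is wrong. ∎

Over the reals, approximate knowledge of the matrix does not help.

**Corollary 5.1.** *Let $F=\mathbf R$ and $\delta>0$. Suppose a deterministic algorithm for the optimality problem is given every entry of a representation to within $\delta$. Suppose also that it can query the sign of the determinant of any $n$ columns, as well as ranks. It still needs $t$ queries.*

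**Proof.** Fix $\gamma$ with $\mathbf M(0,\gamma)=\mathbf L$. Give the algorithm this matrix and answer from it. After fewer than $t$ queries choose $w$ as in Figure 3.1, and consider $\mathbf M(\eta w,\gamma)$ for small $\eta>0$. Its entries are within $\delta$ of the given ones, and all nonzero determinants keep their signs. By Lemma 4.1 the queried candidates still have rank $n-1$, and some other candidate is a base. ∎

The next result covers approximate solutions.

**Theorem 5.2.** *Let $n=4da$ and $m=4db$ for integers $d\ge1$ and $2\le a<b$, and let $|F|\ge mn$. A deterministic algorithm that finds a matching within $d$ pairs of the maximum in every $F$-linear matroid of this size needs more than $n(m-n)/(16d)$ independence queries.*

**Proof.** Answer according to the direct sum of $2d$ copies of $\mathbf L$, each with $b$ pairs and rank $2a$. Let $t'=a(b-a)+1$, and keep a separate family $\mathcal X$ for each copy. Record a queried set as follows.

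- If it is independent, record its part in every copy. None of these parts is a candidate.
- If one of its parts has more than $2a$ elements, record nothing.
- Otherwise some part is a candidate. Record one such part.

Any direct sum of matroids of rank $2a$ that agree with these records gives the same answers.

Suppose there are fewer than $dt'$ queries. Each records at most one candidate. So at least $d+1$ copies receive fewer than $t'$ candidates. The field is large enough for Realize in every copy, and Realize$(0)$ needs no bound on the number of candidates.

Using $\mathbf N_0$ in every copy shows that the output has at most $2d(a-1)$ pairs. Now use $\mathbf N_1$ in $d+1$ copies instead. The answers are unchanged, and there is a matching of $2d(a-1)+d+1$ pairs. This contradicts the guarantee. So at least $dt'>n(m-n)/(16d)$ queries are needed. ∎

In particular, for these parameters and $\varepsilon=1/(2a)$, a deterministic approximation within the factor $1-\varepsilon$ needs more than $(m-n)/(8\varepsilon)$ independence queries.

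We turn to upper bounds. The next proof is a special case of Lovász's analysis of double circuits [12, 13].

**Lemma 5.1.** *Suppose a linear sparse paving matroid has a perfect matching. Then for every set $I$ of $k$ indices there is a perfect matching $E(J)$ with $|I-J|\le1$.*

**Proof.** Suppose all these candidates are dependent. Let $V_i$ be the plane spanned by pair $i$. Since $E(I)$ has rank $n-1$, there is a nontrivial relation $\sum_{i\in I}z_i=0$ with $z_i\in V_i$, unique up to a factor. Every $z_i$ is nonzero, because any $k-1$ pairs are independent. Let $A$ be the span of the $z_i$, so $\dim A\le k-1$.

Fix $j\notin I$. The set $E(I+j)$ has $n+2$ elements and rank $n$. So the relations $\sum_{i\in I+j}y_i=0$ with $y_i\in V_i$ form a space of dimension two. Take a basis consisting of $z$ (with $z_j=0$) and another relation $y$. The uniqueness of $z$ gives $y_j\ne0$.

Let $i\in I$. Since $E(I-i+j)$ is dependent, a nontrivial combination of $z$ and $y$ has $i$th component zero. The coefficient of $y$ in this combination is nonzero, as $z_i\ne0$. Hence $y_i$ is a multiple of $z_i$. It follows that $y_j=-\sum_{i\in I}y_i$ lies in $A$.

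Thus $A$ contains a nonzero vector from the span of every pair. By Lemma 2.1 there is no perfect matching, a contradiction. ∎

**Theorem 5.3.** *Let $F$ be infinite, and let $m,n,t$ be as in Theorem 5.1. On $F$-linear sparse paving matroids, the deterministic complexity of the optimality problem is exactly $t$ rank queries, exactly $t$ independence queries, and exactly $\lceil t/2\rceil$ graph queries.*

**Proof.** Theorem 5.1 gives the lower bounds. By Lemma 5.1 it suffices to test the $t$ candidates $E(I_0),E(I_{ij})$ of Lemma 4.2 for independence.

For graph queries, list $I_0$ first. Then list the array $(I_{ij})$ row by row, reversing direction in alternate rows. Consecutive sets $I,J$ in this list share $k-1$ indices. We show that one query handles both.

Choose $e\in E(I-J)$ and $f\in E(J-I)$, and query $B=E(I\cap J)+e+f$. Each of $E(I),E(J)$ is one exchange away from $B$. If $B$ is a base, its dependence graph decides both candidates. If not, $E(I)$ is a perfect matching, since otherwise the $n+1$ elements of $B\cup E(I)$ would have rank $n-1$. When $t$ is odd, the last candidate is queried by itself. ∎

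The last result explains why the argument does not extend to algorithms with bounded error.

**Theorem 5.4.** *Let $1\le k<p$. A linear sparse paving matroid with $p$ pairs and rank $2k$ has either no perfect matching or at least $\binom{p-2}{k-1}$ of them.*

**Proof.** Use induction on $p$. The claim is trivial for $k=1$ and $k=p-1$. Otherwise let $E(J)$ be a perfect matching, and choose a set $I$ of $k$ indices with $|I-J|=2$. Lemma 5.1 gives a second perfect matching $E(J')$.

Choose a pair whose index is in $J-J'$. Contracting it gives a linear sparse paving matroid of rank $2k-2$. Deleting it gives one of rank $2k$. Both have a perfect matching. By induction the total number is at least $\binom{p-3}{k-2}+\binom{p-3}{k-1}=\binom{p-2}{k-1}$. ∎

For example let $m=2n$ and let $F$ be infinite. If an $F$-linear sparse paving matroid has a perfect matching, then more than a quarter of its candidates are perfect matchings. Random sampling finds one in fewer than four queries on average. By Theorem 5.1 a deterministic algorithm needs $n^2/4$ rank queries in the worst case.
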